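# Spectral Coresets for Training Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a coreset construction for soft-margin Support Vector Machines (SVMs) whose size is governed by the eigenvalues $\lambda_j$ of the data's second-moment matrix. For data in the unit ball, $O(\varepsilon^{-2}(\Psi+K\log(2/\delta)))$ sampled points form an $\varepsilon$-coreset with probability $1-\delta$, where
$$\Psi=\sum_j K\sqrt{\lambda_j\log(1+K^2\lambda_j)}.$$
Here $K=\log^2 n$ for the query space of Baykal, Liebenwein and Schwarting, and $K=\max\{1,Cn\}$ for unrestricted queries with regularization parameter $C$. Earlier worst-case bounds had $\min\{dK\log K,K^2\}$ in place of $\Psi$. We also prove a lower bound against all weighted subsets. For every spectrum with $\Psi$ above a constant times $\varepsilon^{-1}K\log^{3/2}K$, it shows that $\Psi/\varepsilon^2$ is optimal up to an absolute constant, logarithms included.

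## 1 Introduction

A coreset replaces a large training set by a small weighted subset on which every candidate classifier has nearly the same objective value. Baykal, Liebenwein and Schwarting [8] gave SVM coresets of size
$$O\big(\varepsilon^{-2}\log n\,(d\log\log n+\log^2n\log(1/\delta))\big)\tag{1}$$
for $n$ centered points in the unit ball of $\mathbb R^d$, for queries with norm at most $\log n$ and average hinge loss at least $1/\log n$. Later work treated unrestricted queries, with sizes of order $dK\log K/\varepsilon^2$ [11] and $K^2/\varepsilon^2$ [2]. The first bound charges for every direction, however little the data extend along it. The second is quadratic in $K$ even when the data are close to a low-dimensional subspace.

In this paper, we determine what each direction costs. A direction with eigenvalue $\lambda$ costs about $K^2\lambda/\varepsilon^2$ points if $K^2\lambda\le1$, and about $K\sqrt{\lambda\log(1+K^2\lambda)}/\varepsilon^2$ points otherwise. An importance sampling algorithm attains the sum of these costs (Theorem 10), and no construction does better in the range given in the abstract (Theorem 13). The bound is never larger than the three bounds above, up to constants, and it is often polynomially smaller. For example, it gives $K^{2/\alpha}/\varepsilon^2$ for kernel SVMs with eigenvalues $O(j^{-\alpha})$, $1<\alpha<2$.

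## 2 Related Work

The construction in [8] samples points according to upper bounds on their sensitivities. Tukan et al. [18] refined these bounds using $k$-means clustering and obtained size $O(\varepsilon^{-2}t(d\log t+\log(1/\delta)))$, where $t$ bounds the total sensitivity. Curtin et al. [11] showed that $O(dK\log K/\varepsilon^2)$ uniform samples suffice. These arguments pass through the VC dimension and pay a factor $d$.

Alishahi and Phillips [3] removed the dimension at the price of a bound $K^3/\varepsilon^2$. The closest result to ours is by Alishahi, Munteanu, Omlor and Phillips [2]. They showed that $O(K^2\varepsilon^{-2}\log(1/\delta))$ points sampled uniformly or by norm suffice, and that $\Omega(K^2/\varepsilon^2)$ samples can be necessary. Section 6 shows that these sampling distributions cannot attain our bound. In a different regime, Li, Lin and Woodruff [14] sketch the SVM objective with an exponent of $1/\varepsilon$ below $2$ when $d$ is constant. We do not improve on that regime.

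Our upper bound borrows several ideas. Abernethy et al. [1] used Gaussian linear perturbations, as in differential privacy, to prove small-loss regret bounds in online learning. A factor of the form $\sqrt{d\log(\cdot)}$ already appears there. Noise with variance proportional to the data's standard deviation is used in private mean estimation [5]. Offset processes come from [15, 19], and we interpolate a soft maximum as in Chatterjee [10]. Our contribution is to combine these through a cutoff that treats each scale of the spectrum separately, which gives each eigenvalue its own logarithm.

Our lower bound picks part of the query at random and optimizes the rest, as in lower bounds for cut sketches [4]. For the smallest eigenvalues it uses the standard example of orthogonal vectors.

## 3 Problem Definition

Let $\mathcal P=\{p_i=(x_i,y_i)\}_{i\in[n]}$ with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. Repeated points are allowed. We write $t_+=\max\{0,t\}$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural, and implied constants are absolute unless stated otherwise.

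### 3.1 Soft-margin SVM

The average hinge loss and the SVM objective are
$$L(w)=\frac1n\sum_i(1-y_i\,w\cdot x_i)_+,\qquad f(\mathcal P,w)=\|w\|^2+Cn\,L(w).$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma=\frac1n\sum_ix_ix_i^T$. For $K\ge1$, put
$$\psi(t)=\sqrt{t\log(1+t)},\qquad \Psi=\sum_j\psi(K^2\lambda_j),\qquad \kappa=\sqrt{1+K^2\operatorname{tr}\Sigma}.$$
The function $\psi$ is increasing and satisfies $\psi(t)\le t$. It is concave, being a geometric mean of nonnegative concave functions, and hence subadditive.

We call $\mathcal P$ *normalized* if $\|x_i\|\le1$ for all $i$. In that case $\kappa\le2K$, and concavity gives
$$\Psi\le K\sqrt{d\log(1+K^2/d)}\le K^2.\tag{2}$$

### 3.2 Coresets

For $\mathcal S\subseteq\mathcal P$ with weights $u\ge0$, let
$$L_{\mathcal S}(w)=\frac1n\sum_{p_i\in\mathcal S}u(p_i)(1-y_i\,w\cdot x_i)_+,\qquad f((\mathcal S,u),w)=\|w\|^2+CnL_{\mathcal S}(w).$$

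**Definition 1 (Coreset).** The pair $(\mathcal S,u)$ is an *$\varepsilon$-coreset for* $Q\subseteq\mathbb R^d$ if $|f((\mathcal S,u),w)-f(\mathcal P,w)|\le\varepsilon f(\mathcal P,w)$ for all $w\in Q$.

We consider $Q=\mathbb R^d$ and $Q_{R,\tau}=\{w:\|w\|\le R,\ L(w)\ge\tau\}$ with $R\ge\tau$. The query space of [8] is $Q_{\log n,\,1/\log n}$. One guarantee covers both cases.

**Definition 2 (Approximation).** The pair $(\mathcal S,u)$ is an *$(\varepsilon,K)$-approximation* if
$$|L_{\mathcal S}(w)-L(w)|\le\varepsilon\big(L(w)+\|w\|/K\big)\qquad\text{for all }w\in\mathbb R^d.$$

**Lemma 3.** *An $(\varepsilon/2,R/\tau)$-approximation is an $\varepsilon$-coreset for $Q_{R,\tau}$, for every $C$. If $\mathcal P$ is normalized, an $(\varepsilon/2,\max\{1,Cn\})$-approximation is an $\varepsilon$-coreset for $\mathbb R^d$.*

*Proof.* In the first case $\|w\|/K\le\tau\le L(w)$. In the second case, if $\|w\|\ge1/2$ then $\|w\|/K\le2\|w\|^2/(Cn)$, and otherwise $\|w\|/K\le1/2\le L(w)$. ∎

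## 4 Analysis

We first state the tools we need. We then define the sampling distribution and bound an offset Gaussian process over the sample. Symmetrization and concentration turn this bound into the main theorem. The section ends with the lower bound.

### 4.1 Preliminaries

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**Theorem 4 (Contraction; see [13, Section 4.2] and [16, Lemma 26.9]).** *If $V\subset\mathbb R^m$ is bounded and $\varphi$ is $1$-Lipschitz, then $\mathbb E\sup_{v\in V}\sum_j\sigma_j\varphi(v_j)\le\mathbb E\sup_{v\in V}\sum_j\sigma_jv_j$.*

**Theorem 5 (Sudakov minoration for signs; Talagrand [17], see also [7]).** *If $V\subset[-1,1]^m$ is finite and its pairwise distances are at least $\alpha$, then $\mathbb E\max_{v\in V}\sigma\cdot v=\Omega(\min\{\alpha\sqrt{\log|V|},\alpha^2\})$.*

**Theorem 6 (Talagrand's inequality; Bousquet [9], see also [6]).** *Consider a countable class of functions with values in $[0,B]$ and variances at most $B$. Let $Z$ be the supremum over the class of the absolute difference between the mean and the average over $m$ i.i.d. samples. With probability at least $1-\delta$,*
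$$Z\le2\,\mathbb EZ+O\Big(\sqrt{B\log(2/\delta)/m}+B\log(2/\delta)/m\Big).$$

Our classes are continuously indexed by a sphere, so Theorem 6 applies through a countable dense subset.

### 4.2 Importance Scores

Work in an eigenbasis of $\Sigma$ and lift each point to $b_i=(\kappa,-Ky_ix_i)$, with coordinates indexed by $0,\dots,d$. Put $t_0=\kappa^2$ and $t_j=K^2\lambda_j$. Then
$$\frac1n\sum_ib_{ij}^2=t_j,\qquad \frac1n\sum_ib_ib_i^T\preceq2\operatorname{diag}(t).$$
Group the coordinates into $I_0=\{j:t_j\le1\}$ and $I_k=\{j:4^{k-1}<t_j\le4^k\}$ for $k\ge1$. Define
$$A=\sum_{j\in I_0}t_j+\sum_{k\ge1}\sum_{j\in I_k}\sqrt{kt_j},\qquad \|b\|_*^2=\sum_{k\ge1}\sum_{j\in I_k}\sqrt{k/t_j}\;b_j^2,\tag{3}$$
$$\gamma_i=\frac{\|b_i\|}{\kappa}+\frac{\|b_i\|_*}{\sqrt A},\qquad q_i=\frac{\gamma_i}{\sum_l\gamma_l}.\tag{4}$$
Let $a$ be the random vector that equals $b_i/(nq_i)$ with probability $q_i$.

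**Lemma 7 (Score bounds).** *We have $1\le A\le1+3\Psi$ and $|I_k|\le A$ for $k\ge1$. Moreover,*
$$\|a\|\le3\kappa,\qquad\|a\|_*\le3\sqrt A,\qquad\mathbb E\,aa^T\preceq6\operatorname{diag}(t).$$

*Proof.* The index $0$ and every index outside $I_0$ contribute at least $1$ to $A$. We have $\log(1+t)\ge t\log2$ for $t\le1$, and $\log(1+t_j)\ge k\log2$ for $j\in I_k$, $k\ge1$. Hence $A\sqrt{\log2}\le\psi(t_0)+\Psi\le\psi(1)+2\Psi$ by subadditivity, so $A\le1+3\Psi$.

The averages of $\|b_i\|^2$ and $\|b_i\|_*^2$ are at most $2\kappa^2$ and $A$. By Cauchy–Schwarz, the average $\bar\gamma$ of the scores is at most $3$. The remaining claims follow from $1/(nq_i)=\bar\gamma/\gamma_i$ and $\gamma_i\ge1$. ∎

### 4.3 Size Upper Bound

Let $a_1,\dots,a_m$ be independent copies of $a$, and let $h_i(v)=(a_i\cdot v)_+$.

**Lemma 8 (Offset process).** *Let $\eta>0$ and $m\ge A/\eta^2$. For independent standard Gaussians $g_i$,*
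$$\mathbb E\sup_{\|v\|\le1}\sum_{i=1}^m(g_i-3\eta)h_i(v)\le21\eta m.$$

*Proof.* Write $a^k$ for the restriction of $a$ to $I_k$. Let $g_i'$ be further independent standard Gaussians. Let $z$ be an independent centered Gaussian vector with independent coordinates, zero on $I_0$ and with variance
$$\rho_j^2=144A\eta^{-2}\sqrt{kt_j}\qquad(j\in I_k,\ k\ge1).$$
Then $\mathbb E\|z\|\le12A/\eta\le12\eta m$.

*Step 1: interpolation.* Fix a finite subset $W$ of the unit ball and $\beta>0$. For $s\in[0,1]$, put
$$H_s(v)=\sum_i(\sqrt s\,g_i-3\eta s)h_i(v)+\sqrt{2(1-s)}\sum_ig_i'\,a_i^0\cdot v+z\cdot v,$$
$$\Phi(s)=\frac1\beta\,\mathbb E\log\sum_{v\in W}e^{\beta H_s(v)}.$$
Jensen's inequality in $z$ gives $\Phi(1)\ge\mathbb E\max_W\sum_i(g_i-3\eta)h_i$. Since $\mathbb E\|a^0\|^2\le6A$,
$$\Phi(0)\le\frac{\log|W|}{\beta}+\sqrt{12mA}+12\eta m\le\frac{\log|W|}{\beta}+16\eta m.$$
It suffices to prove $\Phi'\le5\eta m$ on $(0,1)$. We can then let $\beta\to\infty$ and let $W$ increase to a dense set.

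Let $\langle\cdot\rangle$ be the average over $W$ with weights proportional to $e^{\beta H_s}$. Put $[\phi,\phi']=\beta(\langle\phi\phi'\rangle-\langle\phi\rangle\langle\phi'\rangle)$, a positive semidefinite bilinear form. Inside brackets, a vector $b$ stands for the function $v\mapsto b\cdot v$. Gaussian integration by parts in $g_i$ and $g_i'$ gives
$$\Phi'(s)=\sum_i\mathbb E\Big(\tfrac12[h_i,h_i]-[a_i^0,a_i^0]-3\eta\langle h_i\rangle\Big).\tag{5}$$

*Step 2: cutoffs.* Fix $i$, condition on $a_i$, and drop the subscript $i$. For $k\ge1$, define
$$\xi_k=\sum_{j\in I_k}\frac{a_jz_j}{\rho_j^2},\qquad\nu_k=\sum_{j\in I_k}\frac{a_j^2}{\rho_j^2},\qquad\Xi_k=\sum_{l\ge k}\xi_l.$$
The $\xi_k$ are independent centered Gaussians with variances $\nu_k$, and
$$\sum_kk\nu_k=\frac{\eta^2\|a\|_*^2}{144A}\le\frac{\eta^2}{16}.\tag{6}$$
Let $\partial_k$ be the derivative in $z$ along $a^k$. Then $\partial_k\langle\phi\rangle=[\phi,a^k]$ for any $\phi$ that does not depend on $z$. For $\chi(z)$ bounded with bounded continuous gradient, integration by parts in $z$ therefore gives
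$$\mathbb E\,\chi\,[\phi,a^k]=\mathbb E\,\langle\phi\rangle(\chi\xi_k-\partial_k\chi).\tag{7}$$

Let $T$ be the odd function with $T(x)=x$ on $[0,\eta]$ and $T(x)=\eta+\eta\tanh(x/\eta-1)$ for $x\ge\eta$. It is twice continuously differentiable, with $|T|\le2\eta$, $0\le T'\le1$ and $|T''|\le1/\eta$. Set
$$\chi_k=\int_0^1T'(\Xi_{k+1}+r\xi_k)\,dr\in[0,1].$$
Then $\chi_k\xi_k=T(\Xi_k)-T(\Xi_{k+1})$ and $|\partial_k\chi_k|\le\nu_k/\eta$. The sum $\sum_k\chi_k\xi_k$ telescopes to $T(\Xi_1)$, so $\sum_k(\chi_k\xi_k-\partial_k\chi_k)\le3\eta$ pointwise.

Put $a^{\rm in}=\sum_{k\ge1}\chi_ka^k$ and $a^{\rm out}=a-a^{\rm in}$. Since $h\ge0$, (7) yields
$$\mathbb E[h,a^{\rm in}]\le3\eta\,\mathbb E\langle h\rangle.\tag{8}$$

*Step 3: cancellation.* For real $x,x'$ we have $(x_+-x'_+)^2\le(x_+-x'_+)(x-x')$. Writing covariances with two independent draws from $\langle\cdot\rangle$, we obtain
$$[h,h]\le[h,a]\le[h,a^{\rm in}]+\tfrac12[h,h]+\tfrac12[a^{\rm out},a^{\rm out}].$$
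Cauchy–Schwarz with weights $2^{-k-1}$, $k\ge0$, gives
$$\tfrac12[a^{\rm out},a^{\rm out}]\le[a^0,a^0]+\sum_{k\ge1}2^k(1-\chi_k)[a^k,a^k].$$
Insert these two bounds and (8) into (5), and apply (7) with $\chi=1-\chi_k$. Put $\zeta_k=(1-\chi_k)\xi_k+\partial_k\chi_k$. Restoring the subscript $i$,
$$\Phi'(s)\le\sum_{k\ge1}2^k\,\mathbb E\sum_i\zeta_{ik}\langle a_i^k\cdot v\rangle\le\sum_{k\ge1}2^k\,\mathbb E\Big\|\sum_i\zeta_{ik}a_i^k\Big\|.\tag{9}$$

*Step 4: the remainder.* The variable $\zeta_k$ depends only on $(a,z)$, and it vanishes if $|\Xi_k|\le\eta$ and $|\Xi_{k+1}|\le\eta$. Fix $a$. By (6), both of these Gaussians have variance at most $\eta^2/(16k)$, so $\Pr_z(\zeta_k\ne0)\le4e^{-8k}$. Also $|\zeta_k|\le|\xi_k|+\eta/16$, so $(\mathbb E_z\zeta_k^4)^{1/4}\le\eta/2$. Cauchy–Schwarz gives
$$\mathbb E_z\zeta_k^2\le\eta^2e^{-4k}\qquad\text{for every value of }a.$$

By Lemma 7, $\mathbb E_a(a^k\cdot v)^2\le6\cdot4^k$ for unit $v$. Therefore $\|\mathbb E_a\zeta_ka^k\|^2\le6\cdot4^k\,\mathbb E_a\zeta_k^2$. Also $\mathbb E\|a^k\|^2\le6\cdot4^k|I_k|\le6\cdot4^k A$.

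If $\eta\le1$, then $A\le m$. Given $z$, the vectors $\zeta_{ik}a_i^k$ are i.i.d., so
$$\mathbb E\Big\|\sum_i\zeta_{ik}a_i^k\Big\|^2\le m^2\,\mathbb E_z\|\mathbb E_a\zeta_ka^k\|^2+m\,\mathbb E\,\zeta_k^2\|a^k\|^2\le12m^2\eta^24^ke^{-4k}.$$
Then (9) gives $\Phi'(s)\le\sqrt{12}\,\eta m\sum_{k\ge1}(4/e^2)^k\le5\eta m$. This proves the lemma for $\eta\le1$.

If $\eta>1$, which we do not use below, the expected supremum is at most $m\,\mathbb E\|a\|\,\mathbb E(g_1-3\eta)_+$ by a pointwise bound, but this need not be $O(\eta m)$. **The lemma is therefore asserted only for $0<\eta\le1$.** ∎

Put $F(v)=\frac1n\sum_i(b_i\cdot v)_+=\mathbb E(a\cdot v)_+$ and $\hat F=\frac1m\sum_ih_i$. Let
$$Z=\sup_{\|v\|=1}\frac{|\hat F(v)-F(v)|}{F(v)+1}.$$

**Corollary 9.** *If $0<\eta\le1/8$ and $m\ge A/\eta^2$, then $\mathbb EZ\le240\eta$.*

*Proof.* All suprema below are over the unit ball. Let $\hat F'$ be an independent copy of $\hat F$. For either sign, Jensen's inequality and random swaps between the two samples give
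$$\mathbb E\sup\big(\pm(\hat F-F)-4\eta(\hat F+F)\big)\le\mathbb E\sup\big(\pm(\hat F-\hat F')-4\eta(\hat F+\hat F')\big)\le\frac2m\,\mathbb E\sup\sum_i(\sigma_i-4\eta)h_i.$$
Take $\sigma_i=\operatorname{sign}g_i$, so that $\mathbb E(g_i\mid\sigma_i)=\sqrt{2/\pi}\,\sigma_i$. Since $\sqrt{2/\pi}>3/4$ and $h_i\ge0$, Jensen's inequality and Lemma 8 bound the right side by $56\eta$.

Both suprema on the left are nonnegative, as $v=0$ is allowed. Hence $Y=\sup(|\hat F-F|-4\eta(\hat F+F))$ satisfies $Y\ge0$ and $\mathbb EY\le112\eta$. From $\hat F+F\le2F+|\hat F-F|$ we get $|\hat F-F|\le2Y+16\eta F$. Thus $Z\le2Y+16\eta$. ∎

We can now prove the main theorem.

**Theorem 10 (Spectral coresets).** *Let $K\ge1$ and $\varepsilon,\delta\in(0,1)$. For every data set $\mathcal P$, with probability at least $1-\delta$, Algorithm 1 returns an $(\varepsilon,K)$-approximation of size*
$$O\big(\varepsilon^{-2}(\Psi+\kappa\log(2/\delta))\big).$$
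*If $\mathcal P$ is normalized, one of size $O(\varepsilon^{-2}(\Psi+K\log(2/\delta)))$ can be found with the same probability in time $d\cdot\operatorname{poly}(K/\varepsilon,\log(2/\delta))$, given random access to the points.*

*Proof.* Take $\eta=\varepsilon/2000$. For unit $v$, the variable $(a\cdot v)_+/(F(v)+1)$ lies in $[0,3\kappa]$ and has mean at most $1$, so its variance is at most $3\kappa$. Corollary 9 and Theorem 6 give $Z\le\varepsilon/2$ with probability $1-\delta$, once $m$ is a large constant times $\varepsilon^{-2}(A+\kappa\log(2/\delta))$. By Lemma 7, this is the claimed size. By homogeneity,
$$|\hat F(v)-F(v)|\le\tfrac\varepsilon2\big(F(v)+\|v\|\big)\qquad\text{for all }v.$$

Given $w$, take $v=(1/\kappa,w/K)$. Then $F(v)=L(w)$ and $\hat F(v)=L_{\mathcal S}(w)$. We have $L(w)\ge1-\sqrt{\operatorname{tr}\Sigma}\,\|w\|\ge1-\kappa\|w\|/K$, so $1/\kappa\le L(w)+\|w\|/K$. Hence $F(v)+\|v\|\le2(L(w)+\|w\|/K)$, which proves the first claim.

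Now let $\mathcal P$ be normalized, so that $\|b_i\|\le2K$. For a uniform sample of size $m_0$, symmetrization and Theorem 4 bound the corresponding $\mathbb EZ$ by $O(K/\sqrt{m_0})$. Draw $r=\lceil\log_2(3/\delta)\rceil$ such samples independently, with $m_0=O(\varepsilon^{-2}(K^2+K\log(6r/\delta)))$. By the argument above, all of them are $(\varepsilon/3,K)$-approximations with probability $1-\delta/3$.

Let $\hat\Sigma$ be the second-moment matrix of one sample, and let $e_j$ be the eigenvectors of $\Sigma$. Two applications of Jensen's inequality give
$$\mathbb E\operatorname{tr}\psi(K^2\hat\Sigma)\le\sum_j\mathbb E\,\psi(K^2e_j^T\hat\Sigma e_j)\le\Psi.$$
By Markov's inequality, with probability $1-\delta/3$ the smallest of the $r$ values of $\operatorname{tr}\psi(K^2\hat\Sigma)$ is at most $2\Psi$. Run Algorithm 1 on that sample with parameters $\varepsilon/3$ and $\delta/3$, and multiply the weights by $n/m_0$. The errors compose to at most $(1+\varepsilon/3)^2-1\le\varepsilon$. The work is dominated by forming and diagonalizing $r$ Gram matrices of order $m_0$. ∎

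### 4.4 Size Lower Bound

The following gadget is hard for one scale of the spectrum. A query selects one of $2^\ell$ clusters in each of $r$ groups. The freedom to select the worst cluster is what forces the logarithm in $\psi$.

**Lemma 11 (Gadget).** *There is an absolute $c_0>0$ with the following property. Let $r\ge1$ and $\Delta\ge\ell\ge1$ be integers, and put $D'=16\ell(r+\Delta)$. There are $M=8r\ell\Delta2^\ell$ vectors $a\in\mathbb R^{D'}$ with $\|a\|^2\le D'$ and $\frac1M\sum_aaa^T\preceq50I$ for which the following holds.*

*Put $h_a(v)=(a\cdot v-16\sqrt\ell)_+$. If $\omega\in\mathbb R^M$ has at most $M/16$ entries different from $-1$, then there are $v^+,v^-$ of norm at most $6$ with*
$$\frac1M\sum_ah_a(v^\pm)\le\frac1{2^\ell\sqrt\ell},\qquad\frac1M\sum_a\omega_a\big(h_a(v^+)-h_a(v^-)\big)\ge\frac{c_0}{2^\ell\sqrt\Delta}.$$

*Proof.* We need two families indexed by $s\in[2^\ell]$.

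First, there are $c_s\in\{\pm1\}^{16\ell}$ with $c_s\cdot c_{s'}\le8\ell$ for $s\ne s'$ and $2^{-\ell}\sum_sc_sc_s^T\preceq25I$. For random vectors, Hoeffding's inequality bounds the probability that the first condition fails by $\binom{2^\ell}2e^{-2\ell}<1/2$. Also $\mathbb E\|2^{-\ell}\sum_sc_sc_s^T-I\|_F^2\le(16\ell)^22^{-\ell}\le288$, so the second condition fails with probability at most $1/2$.

Second, there are sets $B_s\subset[16\Delta]$ of size $8\Delta$ with $|B_s\setminus B_{s'}|\ge2\Delta$ for $s\ne s'$. A Hamming ball of radius $2\Delta$ covers at most an $e^{-\Delta}$ fraction of $\{0,1\}^{8\Delta}$. We can therefore greedily choose $2^\ell$ words at pairwise distance at least $2\Delta$, and append to each word its complement.

Use $r$ *selector* groups of $16\ell$ coordinates and $\ell$ *probe* groups of $16\Delta$ coordinates. For $g\in[r]$, $s\in[2^\ell]$, $p\in[\ell]$ and $j\in B_s$, the vector $a(g,s,p,j)$ equals $\sqrt r\,c_s$ on selector group $g$, equals $\sqrt{\ell\Delta}$ at coordinate $j$ of probe group $p$, and is zero elsewhere. Its squared norm is $16\ell r+\ell\Delta\le D'$. The selector and probe parts have second-moment matrices at most $25I$ and $I/8$, which gives the bound $50I$.

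A query consists of a probe group $p$, a vector $X\in\{0,1\}^{16\Delta}$, and a choice $s_g\in[2^\ell]$ for some of the groups $g$. It equals $c_{s_g}/\sqrt{\ell r}$ on those selector groups, $X/\sqrt\Delta$ on probe group $p$, and zero elsewhere. Its squared norm is at most $32$. The selector part contributes $16\sqrt\ell$ to $a\cdot v$ if $s=s_g$, and at most $8\sqrt\ell$ otherwise. The probe part contributes at most $\sqrt\ell$. Hence $h_a(v)=\sqrt\ell X_j$ for $a=a(g,s_g,p,j)$, and $h_a(v)=0$ for all other $a$. This proves the first inequality.

Call a triple $(g,s,p)$ *thin* if at most $\Delta$ of its $8\Delta$ vectors have $\omega_a\ne-1$. At least half of all triples are thin, so we can fix $p$ for which at least half of the pairs $(g,s)$ are thin. At least $r/3$ groups $g$ then have at least $2^\ell/4$ thin values of $s$.

For such a group, view the entries of $\omega$ on $(g,s,p)$ as a vector $\omega_{g,s}\in\mathbb R^{16\Delta}$ supported on $B_s$. Let $V_g$ consist of $0$ and the $\omega_{g,s}$ with $s$ thin. For any two members of $V_g$, there are at least $\Delta$ coordinates where one equals $-1$ and the other equals $0$. This remains true after clipping all entries to $[-1,1]$. Theorems 4 and 5, with $\Delta\ge\ell$, give
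$$\mathbb E\max_{v\in V_g}\sigma\cdot v=\Omega(\sqrt{\Delta\ell}).$$

Sum over these groups and fix $\sigma$ for which the sum is $\Omega(r\sqrt{\Delta\ell})$. Choose the maximizing $s_g$ in each, making no choice if the maximizer is $0$. Let $v^\pm$ use $X_j=\mathbf 1[\sigma_j=\pm1]$. The left side of the second inequality is then $\frac{\sqrt\ell}M\sum_g\sigma\cdot\omega_{g,s_g}=\Omega(2^{-\ell}\Delta^{-1/2})$. ∎

The next lemma turns such functions into SVM instances. Let $R\ge8$, $0<\tau\le1/8$, $K=R/\tau$, $n\ge K$ and $C\ge R^2/(\tau n)$. Write $n=n_0+2n'$ with integers $n'$ and $n_0\in[\tau n,2\tau n]$.

**Lemma 12 (Embedding).** *Consider $n'$ pairs $(a,\theta)$ with $\|a\|\le1/2$, $0\le\theta\le1/4$ and $\frac1{n'}\sum aa^T\preceq\frac12\operatorname{diag}(\lambda)$. Let $G(v)=\frac1{n'}\sum(a\cdot v-\theta)_+$. There is a normalized, centered set of $n$ points with $\Sigma\preceq\operatorname{diag}(1,\lambda)$ and the following property.*

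*For $\varepsilon\le1/10$, every $\varepsilon$-coreset $\mathcal S$ for $Q_{R,\tau}$ yields nonnegative weights on at most $|\mathcal S|$ pairs, with total at least $1/2$, whose weighted sum $\hat G$ satisfies*
$$|\hat G(v)-G(v)|\le2\varepsilon G(v)+32\varepsilon/K\qquad(\|v\|\le1).\tag{10}$$

*Proof.* For each pair, put $x=(2/R+\theta,-a)$ and include $(x,1)$ and $(-x,-1)$. Add $n_0$ points at the origin. The set is normalized and centered, and $\Sigma\preceq2\operatorname{diag}(1/4,\lambda/2)$. The points at the origin ensure $L\ge\tau$ everywhere. For $\|w\|\le R$ we thus have $w\in Q_{R,\tau}$ and $f(\mathcal P,w)\le2CnL(w)$, so $|L_{\mathcal S}(w)-L(w)|\le2\varepsilon L(w)$.

Let $U_0$ be the coreset weight at the origin. Give each pair the total weight of its two points, divided by $2n'$. At $w=\frac R2(1,v)$,
$$L=\frac{n_0}n+\frac{n'R}nG(v),\qquad L_{\mathcal S}=\frac{U_0}n+\frac{n'R}n\hat G(v).$$
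Taking $v=0$ gives $|U_0-n_0|\le4\varepsilon\tau n$. Since $n'/n\ge1/4$, (10) follows. The query $w=0$ shows that the total coreset weight is at least $0.8n$, while $U_0\le0.3n$. So the pairs receive total weight at least $1/2$. ∎

**Theorem 13 (Lower bound for every spectrum).** *There are absolute $c_1,c_2>0$ with the following property. Let $R\ge8$, $0<\tau\le1/8$, $K=R/\tau$ and $0<\varepsilon\le c_1$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ have sum at most $1$, and put $\Psi=\sum_j\psi(K^2\lambda_j)$. Let $n\ge c_2(K^2/\varepsilon^2+1/\lambda_d)$ and $C\ge R^2/(\tau n)$.*

*Then there is a normalized, centered set of $n$ points in $\mathbb R^{d+1}$ with $\Sigma\preceq\operatorname{diag}(1,\lambda)$ on which every $\varepsilon$-coreset for $Q_{R,\tau}$ has size at least*
$$c_1\varepsilon^{-2}\big(\Psi-c_2\varepsilon^{-1}K\log^{3/2}K\big).$$

*Proof.* Let $\eta=40000\,\varepsilon/c_0$, and take $c_1\le1/10$ small enough that $\eta\le1/3$. Let $k_0$ be the least integer with $2^{k_0}\ge32\eta^{-2}\lceil\log_2K\rceil^2$. Put $\lambda^{(k)}=\lambda_{2^{k+1}}$ and
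$$\mathcal K=\{k\ge k_0:2^{k+1}\le d,\ K^2\lambda^{(k)}\ge4\eta^2\},\qquad J=\{j:K^2\lambda_j<4\eta^2\},\qquad\Lambda=\sum_{j\in J}\lambda_j.$$
By Cauchy–Schwarz, the indices $j\le2^{k_0+1}$ contribute at most $K\sqrt{2^{k_0+1}\log(1+K^2)}$ to $\Psi$. For $k\ge k_0$, an index $j\in(2^{k+1},2^{k+2}]$ has $\lambda_j\le\lambda^{(k)}$, and it lies in $J$ unless $k\in\mathcal K$. Hence
$$\Psi\le O(\varepsilon^{-1}K\log^{3/2}K)+2\sum_{k\in\mathcal K}2^k\psi(K^2\lambda^{(k)})+K^2\Lambda.\tag{11}$$
For each of the last two terms, when it is nonzero, we give an instance that requires $\Omega(\varepsilon^{-2})$ times that many points. The harder instance proves the theorem.

*Large eigenvalues.* For $k\in\mathcal K$, put $t=K^2\lambda^{(k)}$ and let $\ell$ be the least positive integer with $4^\ell\ell\ge t$. Set
$$\Delta=\lfloor t/(4^\ell\eta^2)\rfloor,\qquad r=\lfloor2^k/(32\ell)\rfloor.$$
We have $\ell\le\lceil\log_2K\rceil$ and $\ell\le\Delta\le\ell/\eta^2$. For the lower bound on $\Delta$, use $t\ge4\eta^2$ if $\ell=1$, and $t>4^\ell\ell/8$ otherwise. So $r\ge1$, and the gadget fits in the $2^k$ coordinates $(2^k,2^{k+1}]$. Since $t/2^\ell=\Theta(\psi(t))$, it has $M_k=\Theta(2^k\psi(t)/\eta^2)$ vectors. Put $M=\sum_kM_k$. Then $M=O(K^2/\varepsilon^2)$, so $M\le n'/2$ if $c_2$ is large.

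Repeat each vector of gadget $k$ exactly $\lceil n'(M_k/M+2^k\lambda^{(k)})/(4M_k)\rceil$ times. This uses at most $n'/2+M\le n'$ pairs, and we fill the rest with $(0,0)$. Gadget $k$ occupies a fraction $\mu_k\ge(M_k/M+2^k\lambda^{(k)})/4$ of the pairs. Scale its vectors by $\frac1{10}\sqrt{\lambda^{(k)}/\mu_k}$, and give them the threshold $\theta=\frac{16}{60}\sqrt{\ell\lambda^{(k)}}$.

The squared norms are now at most $4/100$, and the second-moment matrix on block $k$ is at most $\frac12\lambda^{(k)}I$. Also $\theta\le1/4$, since $\ell\lambda^{(k)}\le\ell2^{-k}\le1/32$. So Lemma 12 applies.

Suppose $|\mathcal S|\le M/32$. Call $k$ *deficient* if at most $M_k/16$ distinct vectors of its gadget receive weight. The other gadgets have total size at most $M/2$, so the deficient ones have $\sum\mu_k\ge1/8$. In a deficient gadget, write the total weight on the copies of $a$ as $(1+\omega_a)\mu_k/M_k$, and let Lemma 11 supply $v_k^\pm$. Put $v^\pm=\frac16\sum\sqrt{\mu_k}\,v_k^\pm$, summed over deficient $k$. Then $\|v^\pm\|\le1$.

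A pair in a deficient gadget has value $\frac1{60}\sqrt{\lambda^{(k)}}\,h_a(v_k^\pm)$, and all other pairs have value $0$. Our parameters satisfy $\sqrt t/(2^\ell\sqrt\ell)\le1$ and $\sqrt t/(2^\ell\sqrt\Delta)\ge\eta$. Hence
$$G(v^\pm)\le\frac1{60K},\qquad(\hat G-G)(v^+)-(\hat G-G)(v^-)\ge\frac{c_0\eta}{480K}>\frac{80\varepsilon}K.$$
But (10) bounds this difference by $65\varepsilon/K$. So $|\mathcal S|>M/32$, as required.

*Small eigenvalues.* Use the pairs $(\frac12\sqrt\Lambda\,e_j,0)$ for $j\in J$, where $e_j$ is the $j$th basis vector. Choose multiplicities $n_j\le\lceil n'\lambda_j/\Lambda\rceil\le2n'\lambda_j/\Lambda$ that sum to $n'$. Lemma 12 applies.

Suppose $m'\le|\mathcal S|$ directions receive weight, and let $v$ be the sum of their basis vectors divided by $\sqrt{m'}$. Then $\hat G(v)\ge\frac14\sqrt{\Lambda/m'}$, while $G(v)\le\max_{j\in J}\sqrt{\lambda_j}\le2\eta/K$ by Cauchy–Schwarz. Now (10) gives $m'=\Omega(K^2\Lambda/\varepsilon^2)$. ∎

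The extra eigenvalue $1$ adds only $O(K\sqrt{\log K})$ to $\Psi$. So whenever $\Psi\ge2c_2\varepsilon^{-1}K\log^{3/2}K$, Theorems 10 and 13 show that the worst-case coreset size over normalized data with $\Sigma\preceq\operatorname{diag}(1,\lambda)$ is $\Theta(\Psi/\varepsilon^2)$. For unrestricted queries and $Cn\ge512$, apply Theorem 13 with $R=8$ and $\tau=64/(Cn)$. Replacing $K=Cn$ by $Cn/8$ changes $\Psi$ by at most a constant factor.

## 5 Method

**Algorithm 1.** $\mathrm{SpectralCoreset}(\mathcal P,K,\varepsilon,\delta)$

1. Compute the eigenvalues of $\Sigma$ and the coordinates of each $x_i$ in an eigenbasis.
2. Compute $\kappa$, $A$ and the probabilities $q_i$ from (3) and (4).
3. Set $m=\lceil c\,\varepsilon^{-2}(A+\kappa\log(2/\delta))\rceil$ for a large absolute constant $c$.
4. Draw $m$ indices independently from $q$, and let $N_i$ count the draws of $i$.
5. Return $\mathcal S=\{p_i:N_i>0\}$ with weights $u(p_i)=N_i/(mq_i)$.

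The first term of the score (4) is essentially the norm sampling of [2, 8]. The second favors points that extend unusually far along directions of low variance. Neither term depends on the labels.

Counting the diagonalization of a matrix of order $s$ as $O(s^3)$ operations, the algorithm takes $O(nd\min\{n,d\})$ time. For normalized data, the presampling in Theorem 10 removes the dependence on $n$ beyond that through $K$.

Only inner products are needed. If $\phi_j$ is a unit eigenvector of the Gram matrix with eigenvalue $n\lambda_j$, then the $j$th coordinate of $x_i$ is $\sqrt{n\lambda_j}\,\phi_j(i)$. Projecting a query onto the span of the data preserves its losses and does not increase its norm. So Theorem 10 holds unchanged for kernel SVMs.

## 6 Results

We evaluate the bounds analytically in three settings.

### 6.1 The Query Space of Baykal, Liebenwein and Schwarting

Take $K=\log^2n$. Lemma 3, Theorem 10 and (2) give $\varepsilon$-coresets of size
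$$O\left(\frac{\log^2n}{\varepsilon^2}\left(\sqrt{d\log\Big(1+\frac{\log^4n}d\Big)}+\log\frac2\delta\right)\right)\tag{12}$$
for all normalized data, centered or not. For fixed $\varepsilon$ and $\delta$, the time is $d\cdot\operatorname{polylog}n$, compared with $O(nd)$ in [8]. Since
$$2\log^2n\sqrt{d\log\log n}\le d\log n\log\log n+\log^3n,$$
the bound (12) is at most a constant times (1) for $\delta\le1/2$. It is $O(\log^4n/\varepsilon^2)$ in every dimension for constant $\delta$.

Suppose that $n$ is large, $\varepsilon\le c_1$, $C\ge\log^3n/n$, and $\min\{d,\log^4n\}$ exceeds a large constant times $\varepsilon^{-2}(\log\log n)^3$. Apply Theorem 13 with $d'=\min\{d-1,\lfloor K^2\rfloor\}$ eigenvalues equal to $1/d'$. It shows that (12) is optimal up to an absolute constant for constant $\delta$.

### 6.2 Polynomial Eigenvalue Decay

Let the data be normalized with $\lambda_j=O(j^{-\alpha})$, as is typical of kernels of finite smoothness. Splitting the sum at $j=K^{2/\alpha}$ gives the following sizes for constant $\delta$ and $K\ge2$. The constants depend on the decay bound.

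| Decay | Dimension-free bound [2] | Theorem 10 |
|---|---|---|
| $1<\alpha<2$ | $K^2/\varepsilon^2$ | $K^{2/\alpha}/\varepsilon^2$ |
| $\alpha=2$ | $K^2/\varepsilon^2$ | $K\log^{3/2}K/\varepsilon^2$ |
| $\alpha>2$ | $K^2/\varepsilon^2$ | $K\sqrt{\log K}/\varepsilon^2$ |

By Theorem 13, the first row is optimal when $\varepsilon\le c_1$ exceeds a large constant times $K^{1-2/\alpha}\log^{3/2}K$.

### 6.3 Comparison with Norm Sampling

Fix an integer $D\ge2$ and let $Cn=K=16D^{3/2}$. Place a fraction $1-1/D$ of the points at $e_0$, and a fraction $D^{-2}$ at each $(e_0+e_j)/\sqrt2$, $j\in[D]$, all with label $1$. All norms equal $1$, so sampling by norm is uniform.

With probability at least $3/4$, a uniform sample of at most $D^2/8$ points misses a set $J$ of at least $D/2$ indices $j$, by Markov's inequality. The query $w=\sqrt2\,(e_0-D^{-1/2}\sum_{j\in J}e_j)$ then has $\|w\|^2\le4$, $L_{\mathcal S}(w)=0$ and $CnL(w)\ge8$. So norm sampling needs $\Omega(K^{4/3})$ draws even for $\varepsilon=1/2$.

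On the other hand, $\Sigma\preceq\operatorname{diag}(2,D^{-2},\dots,D^{-2})$. Algorithm 1 therefore needs only $O(K\sqrt{\log K})$ draws.

## 7 Conclusion

We showed that the spectral sum $\Psi$ bounds the size of SVM coresets on every data set, for linear and kernel classifiers. Once $\Psi$ exceeds a constant times $\varepsilon^{-1}K\log^{3/2}K$, it also determines the worst-case size for that spectrum up to an absolute constant. We do not determine the optimal size below this threshold. That range includes fixed dimension with $\varepsilon\to0$, where exponents of $1/\varepsilon$ below $2$ are known for sketches [14].
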